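# Sharp Thresholds for the Ensemble Size of Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In inverse reinforcement learning (IRL) one looks for a reward under which a prescribed policy of a Markov Decision Process (MDP) is optimal. Komanduru and Honorio derived a sample complexity lower bound from an ensemble of IRL problems, no two of which share a solution. This paper asks how large such an ensemble can be. Suppose that each problem has $M$ Bellman constraints and that its solution cone contains a spherical cap of fixed radius $r$. We show that the largest ensemble is polynomial in $M$, with exponent $L-\ln L+O(1)$, where $L=1/\sin^2 r$. For every integer $K\ge1$ we find the exact angle at which the size stops being $O(M^K)$, and we show that it is $\Theta(M^K)$ on an interval of angles ending there. The same holds for packings of spherical simplices. We also find sharp asymptotics for the logarithm of the ensemble size under $\beta$-strict separability.

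## 1 Introduction

Inverse Reinforcement Learning (IRL) [1] starts from the behavior of an expert and searches for a reward that explains it. For a finite MDP, the rewards that make the expert uniquely optimal form an open polyhedral cone. If two problems have disjoint cones, a learner who solves both must be able to tell them apart. A large ensemble of problems with disjoint cones therefore forces the learner to gather information.

Two statistical goals have been studied. The first is to output one valid reward. Komanduru and Honorio gave an upper bound on its sample complexity under $\beta$-strict separability [2], and then a lower bound [3]. The second is to estimate all feasible rewards, for which lower bounds appear in [4] and [5]. This paper concerns the first goal.

The ensemble of [3] consists of the cones over the facets of a polytope spanned by a spherical code. Its final bound uses the regular simplex, which gives $n$ problems on $n$ states. Their cones contain caps of radius just above $45^\circ$. We ask for the largest ensemble with a prescribed margin, over all constructions.

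If the number of Bellman constraints were unlimited, this would be the spherical code problem. The answer would be bounded for $r>45^\circ$ [6] and exponential in $n$ for $r<45^\circ$ (see [7]). With $M$ constraints, the single threshold at $45^\circ$ becomes an infinite sequence. In terms of $L=1/\sin^2r$, the thresholds are

$$L_0=0,\qquad L_{j+1}=1+\tfrac12\Big(L_j+\sqrt{L_j^2+4}\Big),\tag{1.1}$$

so $L_1=2$ and $L_2=2+\sqrt2$. The largest ensemble has size $O(M^K)$ when $L<L_{K+1}$, and it is larger by a power of $M$ when $L>L_{K+1}$. With $h_K=1+\frac12+\dots+\frac1K$, its size is $\Theta(M^K)$ throughout the nonempty interval $K+h_K<L<L_{K+1}$.

We know of no earlier treatment of this packing problem. Related ones are totally separable packings of caps [8] and packings of spherical polygons [9]. Comparing volumes cannot give our exponent. By [10], the cone with $d$ unit normals of pairwise inner product $1/L$ has the required margin and solid angle $d^{1-L+o(1)}$, so such a comparison stops at the exponent $L-1$.

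Our upper bound combines Rankin's pair counting [6] with a norm increment in the spirit of the perceptron argument [11]. Our constructions use the coordinate embedding of Reed–Solomon codes due to Kautz and Singleton [12], and a weighting of subsets suggested by the degree distributions of LT codes [13]. None of the estimates of [3] is used.

Section 2 fixes notation and reduces the question to geometry. Section 3 builds the ensembles. Section 4 proves the matching upper bounds and applies Fano's inequality. Section 5 lists the first thresholds and states what remains undetermined.

## 2 Preliminaries and Notation

We consider MDPs with the following components.

- There are $n$ states and $k\ge2$ actions $a_1,\dots,a_k$. The expert always takes $a_1$.
- $P_a$ is the transition matrix of action $a$, and $P_a(i)$ is its $i$-th row.
- $\gamma\in(0,1)$ is the discount factor.
- A reward is a vector $R\in\mathbb R^n$ indexed by the states.

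We say that $R$ *solves* a problem if it makes the expert's policy uniquely optimal. By [1], this means that

$$(P_{a_1}(i)-P_a(i))(I-\gamma P_{a_1})^{-1}R>0\qquad\text{for all } i \text{ and all } a\ne a_1 .$$

There are $M=n(k-1)$ constraints.

As in [3], every entry of $P_{a_1}$ is $1/n$, and every difference $p=P_{a_1}(i)-P_a(i)$ satisfies $\|p\|\le\varepsilon$. Here $0<\varepsilon\le1/\sqrt{n(n-1)}$, and unmarked norms are Euclidean. The differences lie in $H_n=\{z:\sum_iz_i=0\}$. Every $p\in H_n$ with $\|p\|\le\varepsilon$ can occur, because $|p_j|\le\sqrt{(n-1)/n}\,\|p\|\le1/n$. Since $pP_{a_1}=0$, each constraint reduces to $\langle p,R\rangle>0$.

**Definition 2.1 (Ensembles and margins).** An *ensemble* is a set of such problems in which no reward solves two members.

A problem has *angular margin* $r$ if some unit vector $y$ satisfies $\langle p,y\rangle\ge\|p\|\sin r>0$ for all its differences $p$.

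A problem is *$\beta$-strictly separable* [2] if some $R$ with $\|R\|_1=1$ satisfies $\langle p,R\rangle\ge\beta>0$ for all its differences $p$.

Both margins occur in [3], which estimates the first and converts it into the second. We write $N_2(n,k,L)$ for the largest size of an ensemble with angular margin $r$, where $L=1/\sin^2r$. We write $N_1(n,k,T)$ for the largest size of a $\beta$-strictly separable ensemble, where $T=\varepsilon/\beta$.

**Definition 2.2 (Cone code).** A *cone code* is a family of pairwise disjoint cones

$$C_x=\{z:\langle p,z\rangle>0\text{ for all }p\in\mathcal N_x\}$$

with *centers* $u_x$. Each $\mathcal N_x$ is a nonempty finite set of nonzero *normals*, and $\langle p,u_x\rangle\ge\|p\|$ for all $p\in\mathcal N_x$. Thus $C_x$ contains the open unit ball around $u_x$.

Consider cone codes with at most $M$ normals per cone, all in $H_n$. Then $N_2$ is their largest size subject to $\|u_x\|^2\le L$, and $N_1$ is their largest size subject to $\|u_x\|_1\le T$. To pass from an ensemble to a code, take $u=\sqrt L\,y$ or $u=TR$. For the converse, rescale the normals to length $\varepsilon$, repeat them to fill the $M$ rows, and normalize the centers.

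## 3 Geometric Construction

We need many more cones than normals per cone, so a cone cannot spend one normal on each rival. Instead, the hyperplane separating two cones will be an average of normals, and each normal will take part in many averages.

Let $\mathcal C$ be a finite set of at least two words of length $s$. Write $x_J$ for the restriction of $x$ to $J\subseteq[s]$, and $Q(x,y)$ for the set of positions where $x$ and $y$ differ.

A *piece system* specifies the following for each set $Q=Q(x,y)$ with $x\ne y$:

- a nonempty family $\mathcal W_Q$ of nonempty subsets of $Q$;
- vectors $g_{Q,W}(x)$, for $W\in\mathcal W_Q$ and $x\in\mathcal C$, that depend on $x$ only through $x_{Q^c}$ and $x_W$.

Let $\bar g_Q(x)$ be the average of $g_{Q,W}(x)$ over $W\in\mathcal W_Q$. The normals of $x$ are

$$\bar g_Q(x)-g_{Q,W}(y),\qquad y\ne x,\quad Q=Q(x,y),\quad W\in\mathcal W_Q.\tag{3.1}$$

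Since $y_{Q^c}=x_{Q^c}$, a normal of $x$ is determined by its *label* $(Q,W,y_W)$. We always count normals by their labels.

**Lemma 3.1.** *The cones of a piece system are pairwise disjoint.*

*Proof.* Let $x\ne y$ and $Q=Q(x,y)$. Averaging (3.1) over $W$ shows that $\langle\bar g_Q(x)-\bar g_Q(y),z\rangle>0$ on $C_x$. Exchanging $x$ and $y$ shows that the same quantity is negative on $C_y$. ∎

Our first system gives the integer exponents.

**Lemma 3.2.** *For integers $K\ge1$ and $b\ge2$, there is a piece system giving a cone code with $b^K$ members, $K2^{K-1}(b-1)$ normals per cone, and $\|u_x\|^2=K+h_K$.*

*Proof.* Let $\mathcal C=[b]^K$. Take orthonormal vectors $e_{J,c}$ for $\emptyset\ne J\subseteq[K]$ and $c\in[b]^J$. Put

$$\omega_J=\mathbf 1\{|J|=1\}+\int_0^1\theta^{|J|-1}(1-\theta)^{K-|J|}\,d\theta,\qquad u_x=\sum_J\sqrt{\omega_J}\,e_{J,x_J}.$$

For $i\in Q\subseteq[K]$ with $|Q|=q$, the binomial theorem gives

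$$\sum_{J:\,J\cap Q=\{i\}}\omega_J=1+\int_0^1(1-\theta)^{q-1}d\theta=1+\frac1q.\tag{3.2}$$

The sets $J$ with smallest element $q$ are those with $J\cap[q]=\{q\}$. Hence $\|u_x\|^2=\sum_{q=1}^K(1+1/q)=K+h_K$.

Let $\mathcal W_Q$ consist of the singletons of $Q$, and set

$$g_{Q,\{i\}}(x)=\sum_{J:\,J\cap Q=\{i\}}\sqrt{\omega_J}\,e_{J,x_J}.$$

This vector depends only on $x_{Q^c}$ and $x_i$. The number of labels is $K2^{K-1}(b-1)$.

Consider a normal $p=\bar g_Q(x)-g_{Q,\{i\}}(y)$, and put $\rho=1+1/q$. The vectors $g_{Q,\{j\}}(x)$ for $j\in Q$, together with $g_{Q,\{i\}}(y)$, are mutually orthogonal. Each has squared norm $\rho$ by (3.2). The first $q$ have inner product $\rho$ with $u_x$. The last is orthogonal to $u_x$, because $y_i\ne x_i$. Therefore

$$\langle p,u_x\rangle=\rho,\qquad\|p\|^2=\rho/q+\rho=\rho^2.\qquad∎$$

To pass the thresholds (1.1) we need a second system. Define

$$f(w)=w-\frac{w}{w-1},\qquad w>1.$$

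This function is increasing and concave, and (1.1) says that $f(L_{j+1})=L_j$. Let $\psi:[0,\infty)\to[0,\infty)$ vanish on $[0,2]$, satisfy $\psi(L_j)=j-1$ for $j\ge1$, and be affine between consecutive thresholds. The next lemma is proved in the appendix.

**Lemma 3.3.** *The function $\psi$ is nondecreasing, convex and $1$-Lipschitz, and $\psi(w)-\psi(f(w))\le1$ for $w\ge2$. Moreover, for $K\ge1$,*

$$K+h_K-\tfrac45<L_K\le K+h_K.$$

**Lemma 3.4.** *Fix $L>2$ and an integer $s\ge1$, and let $\eta=L/s$. For every sufficiently large real $b$, there is a piece system giving a cone code with between $b^{\psi(L)}$ and $2^sb^{\psi(L)}$ members, at most $6^sb^{1+\eta}$ normals per cone, and $\|u_x\|^2=L$.*

*Proof.* Let $\phi(q)=\psi(q\eta)$ for $q=0,\dots,s$. This sequence is nonnegative and convex, with $\phi(0)=0$. Thus

$$\phi(q)=\sum_{l=0}^{s-1}c_l\,(q-l)_+\qquad\text{for some } c_l\ge0 .$$

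For each $l$ with $c_l>0$, choose a power of two $b_l\in[b^{c_l},2b^{c_l})$. For large $b$ we can fix $s$ distinct points $\xi_{l,1},\dots,\xi_{l,s}$ in the field of order $b_l$.

A word $x\in\mathcal C$ is formed by choosing, for each such $l$, a polynomial $\pi_l$ of degree less than $s-l$ over that field. Its $j$-th letter is the tuple $x_j=(\pi_l(\xi_{l,j}))_l$. Then $\mathcal C$ is an additive group. If $|Q|=q$, the subgroup $\mathcal C_Q$ of words vanishing outside $Q$ satisfies

$$|\mathcal C_Q|=\prod_{l:\,c_l>0}b_l^{(q-l)_+}\in\big[b^{\phi(q)},\,2^sb^{\phi(q)}\big].\tag{3.3}$$

Taking $Q=[s]$ gives the number of members.

Let $Q=Q(x,y)$ for distinct words, and put $q=|Q|$ and $w=q\eta$. Since $\mathcal C_Q$ is nontrivial, the product in (3.3) shows that $\phi(q)>0$. Hence $w>2$, and so

$$t=\Big\lceil\frac{w}{(w-1)\eta}\Big\rceil\le q .$$

Let $\mathcal W_Q$ consist of all $t$-element subsets of $Q$. With orthonormal vectors $e_{j,c}$ indexed by positions and letters, set

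$$g_{Q,W}(x)=\frac1t\sum_{j\in W}e_{j,x_j},\qquad u_x=\sqrt\eta\sum_{j=1}^se_{j,x_j}.$$

Then $\|u_x\|^2=L$ and $\bar g_Q(x)=\frac1q\sum_{j\in Q}e_{j,x_j}$. Each normal $p$ of $x$ satisfies

$$\langle p,u_x\rangle=\sqrt\eta,\qquad\|p\|^2=\frac1q+\frac1t\le\frac\eta w+\frac{\eta(w-1)}w=\eta .$$

It remains to count labels. Fix $x$, $Q$ and $W$. As $y$ ranges over $x+\mathcal C_Q$, the number of restrictions $y_W$ is

$$|\mathcal C_Q|/|\mathcal C_{Q\setminus W}|\le2^sb^{\phi(q)-\phi(q-t)}.$$

We have $(q-t)\eta\ge f(w)-\eta$, so Lemma 3.3 gives

$$\phi(q)-\phi(q-t)\le\psi(w)-\psi(f(w))+\eta\le1+\eta .$$

There are at most $3^s$ pairs $(Q,W)$, which completes the count. ∎

These systems may need more than $n-1$ dimensions. A linear map does not in general keep cones disjoint, but it does send a piece system to a piece system. This lets us move them into $H_n$.

**Lemma 3.5.** *Let $1<L'<L$. Suppose a piece system gives a cone code with $N$ members, at most $M$ normals per cone, and $\|u_x\|^2\le L'$. If $d\ge C(L,L')\ln(4NM)$, then there is a cone code in $\mathbb R^d$ with the same counts and $\|u_x\|^2=L$.*

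*Proof.* We use the Johnson–Lindenstrauss lemma [14]. Let $V$ be a finite set of at least two vectors, let $0<\delta<1$, and let $d\ge C\delta^{-2}\ln|V|$. Then some linear map $\Phi$ into $\mathbb R^d$ satisfies $\big|\|\Phi v\|^2-\|v\|^2\big|\le\delta\|v\|^2$ on $V$.

For each center $u$ and each of its normals $p$, put the unit vectors $\hat u,\hat p$ and the vectors $\hat u\pm\hat p$ into $V$. Polarization gives $\langle\Phi\hat p,\Phi\hat u\rangle\ge1/\sqrt{L'}-\delta$. For small $\delta$, the cosine of the angle between $\Phi p$ and $\Phi u$ is therefore at least

$$\frac{1/\sqrt{L'}-\delta}{1+\delta}>\frac1{\sqrt L}.$$

Rescale the new centers to length $\sqrt L$. The new cones are disjoint by Lemma 3.1, applied to the vectors $\Phi g_{Q,W}(x)$. ∎

## 4 Analysis of Ensemble Size and Sample Complexity

We now show that no construction improves on the thresholds (1.1). The argument moves the origin at each step, so we state it for general polyhedra.

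Fix $M$. Consider families of pairwise disjoint sets in a Euclidean space of any dimension, with two properties:

- each set is an intersection of at most $M$ open half-spaces;
- each set contains an open unit ball whose center $u$ satisfies $\|u\|^2\le w$.

Let $U(w)$ be the supremum of the sizes of such finite families. It is nondecreasing in $w$, and $U(w)=0$ for $w<0$.

**Lemma 4.1.** *For $w>1$ and $\delta>0$,*

$$U(w)\le\frac{w+\delta}{\delta}\big(1+2M\,U(w')\big),\qquad\text{where } w'=f(w)+\frac{2\delta}{w-1}.$$

*Proof.* Take a family with $N\ge1$ centers. Call a pair of centers *good* if $\langle u,v\rangle\ge-\delta$. Let $\Gamma$ be the number of good ordered pairs, including the $N$ pairs with $u=v$. Then

$$0\le\Big\|\sum_uu\Big\|^2\le\Gamma w-(N^2-\Gamma)\delta,$$

so $\Gamma\ge N^2\delta/(w+\delta)$.

Put $\alpha=1-1/w$. For a good unordered pair of distinct centers, the point $\alpha(u+v)$ lies outside at least one of their two polyhedra. Charge the pair to that polyhedron and to one of its half-spaces that excludes the point.

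Fix a center $u$ and a half-space $E$ of its polyhedron. If $\{u,v\}$ is charged to them, then $v$ lies in the closed convex set

$$D=\{z:\langle u,z\rangle\ge-\delta,\ \alpha(u+z)\notin E\}.$$

Since $E$ contains the open unit ball around $u$, every $z\in D$ satisfies

$$1\le\|(1-\alpha)u-\alpha z\|^2\le\frac1w+\frac{2\alpha\delta}{w}+\alpha^2\|z\|^2 .$$

Rearranging gives $\|z\|^2\ge(w-2\delta)/(w-1)$.

Suppose $D$ is nonempty, and let $z_0$ be its point of least norm. Then $\langle v-z_0,z_0\rangle\ge0$ for $v\in D$. Every center $v\in D$ therefore satisfies

$$\|v-z_0\|^2\le\|v\|^2-\|z_0\|^2\le w-\frac{w-2\delta}{w-1}=w'.$$

Translating by $-z_0$ shows that $D$ contains at most $U(w')$ centers.

There are at most $NM$ choices of $(u,E)$, so $(\Gamma-N)/2\le NM\,U(w')$. Inserting the lower bound for $\Gamma$ and dividing by $N$ proves the lemma. ∎

**Theorem 4.1.** *Fix $L>1$ and an integer $K\ge0$. Let $n\to\infty$ with $k\ge2$ and $\ln k=o(n)$, and put $M=n(k-1)$. The following hold, with constants depending only on $L$ and $K$.*

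1. *If $L<L_{K+1}$, then $N_2(n,k,L)=O(M^K)$.*
2. *If $L>L_{K+1}$, then $N_2(n,k,L)\ge M^{\psi(L)-o(1)}$, and $\psi(L)>K$.*
3. *If $K\ge1$ and $K+h_K<L<L_{K+1}$, then $N_2(n,k,L)=\Theta(M^K)$. This interval has length greater than $1/5$.*

*Consequently, every limit point of $\ln N_2/\ln M$ lies within an absolute constant of $L-\ln L$.*

*Proof.* For part 1, note that $N_2\le U(L)$. We show by induction on $K$ that $U(w)=O(M^K)$ for each $w<L_{K+1}$. By monotonicity we may assume $w>1$. Then $f(w)<L_K$, so we can choose $\delta$, independently of $M$, with $w'<L_K$. If $K=0$, then $U(w')=0$. Otherwise $U(w')=O(M^{K-1})$ by induction. Lemma 4.1 completes the step in both cases.

For part 2, fix $L'\in(2,L)$ and $s$. Apply Lemma 3.4 to $L'$, choosing $b$ so that $6^sb^{1+L'/s}=M$. The number of members is polynomial in $M$, and $\ln M=o(n)$. Lemma 3.5 therefore places the code in $H_n$ for large $n$. This gives

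$$N_2=\Omega\big(M^{\psi(L')/(1+L'/s)}\big).$$

Now let $s\to\infty$ and $L'\to L$. We have $\psi(L)>\psi(L_{K+1})=K$, because $\psi$ is strictly increasing on $[2,\infty)$.

For part 3, the upper bound is part 1. For the lower bound, apply Lemma 3.2 with $b=1+\lfloor M/(K2^{K-1})\rfloor$, and then Lemma 3.5. The length of the interval follows from Lemma 3.3.

Finally, suppose $L_K\le L<L_{K+1}$. Parts 1 and 2, together with $N_2\ge1$, place every limit point in $[K-1,K]$. Lemma 3.3 gives $K=L-\ln L+O(1)$. ∎

The cones in [3] are simplicial. The next corollary, proved in the appendix, shows that this restriction does not change the thresholds.

**Corollary 4.1.** *Theorem 4.1 also holds, with $M=d\to\infty$, for the largest number of full-dimensional spherical simplices in $\mathcal S^{d-1}$ that have disjoint interiors and inradius at least $r$.*

We turn to $\beta$-strict separability, where we allow the margin to vary with $n$. For the upper bound we construct one random reward that lands in every admissible cone with substantial probability.

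**Lemma 4.2.** *Let $Z$ be a discrete random vector in $\mathbb R^n$, let $G$ be an independent standard Gaussian vector, and let $\ell\ge1$. For a cone $C$ with center $u$ and at most $M$ normals, and for every $z$,*

$$\mathbb P\big(Z+G/\sqrt{2\ell}\in C\big)\ge\mathbb P(Z=z)\exp\big(-\ell\|u-z\|^2-2Me^{-\ell}\big).$$

*Proof.* Let $X=G/\sqrt{2\ell}$ and $\mathcal B=\{v:|\langle p,v\rangle|<\|p\|\text{ for all normals }p\}$. Then $u+\mathcal B\subseteq C$. Since $\mathcal B$ is symmetric, a change of variables gives, for every $v$,

$$\mathbb P(X\in v+\mathcal B)=e^{-\ell\|v\|^2}\,\mathbb E\big[\cosh(2\ell\langle v,X\rangle)\mathbf 1\{X\in\mathcal B\}\big]\ge e^{-\ell\|v\|^2}\,\mathbb P(X\in\mathcal B).$$

Šidák's inequality [15] states that the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Each slab here has measure at least $1-e^{-\ell}$. Thus $\mathbb P(X\in\mathcal B)\ge(1-e^{-\ell})^M\ge\exp(-2Me^{-\ell})$. Take $v=u-z$. ∎

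**Theorem 4.2.** *Fix $k\ge2$, and let $n\to\infty$ and $T=\varepsilon/\beta\to\infty$. Then*

$$\ln N_1(n,k,T)=\begin{cases}(1+o(1))\,T\ln(n/T)&\text{if }T/n\to0,\\[2pt](1+o(1))\,n\ln(T/n)&\text{if }T/n\to\infty.\end{cases}$$

*Proof.* The cones of a code are disjoint. If one random vector lies in each of them with probability at least $e^{-\lambda}$, then the code has at most $e^\lambda$ members.

*Upper bound for $T/n\to0$.* Put $\ell=\ln(n/T)$ and $\delta=\ell^{-1/3}$, and assume $T\le n/4$. Let $Z$ have independent coordinates, with

$$\mathbb P(Z_i=j\delta)=\frac Tn\,2^{-|j|}\quad(j\in\mathbb Z\setminus\{0\}),\qquad\mathbb P(Z_i=0)=1-\frac{2T}n .$$

Given a center $u$, let $J=\{i:|u_i|\ge1\}$. For $i\in J$, obtain $z_i$ by rounding $u_i$ toward zero to a multiple of $\delta$. Set $z_i=0$ elsewhere. Since $\|u\|_1\le T$,

$$-\ln\mathbb P(Z=z)\le4T+|J|\ell+T/\delta,\qquad\|u-z\|^2\le\delta^2T+T-|J| .$$

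The terms in $|J|$ cancel in Lemma 4.2, which gives $\ln N_1\le T(\ell+2\ell^{1/3}+2k+2)$.

*Upper bound for $T/n\to\infty$.* Take $\ell=1$, and let $Z$ be uniform on the integer vectors of $1$-norm at most $T$. There are at most $(2e(1+T/n))^n$ of them. Rounding $u$ toward zero gives one with $\|u-z\|^2\le n$. Hence $\ln N_1\le n\ln(T/n)+O(kn)$.

*Products.* Both lower bounds use the following observation. Suppose a cone code in $\mathbb R^d$ has $N$ members, centers of $1$-norm at most $T_0$, and at most $M_0$ normals per cone, all in $H_d$. Place $B$ copies on disjoint blocks of coordinates, and choose one cone in each block. Different choices give disjoint product cones. Therefore

$$N_1(n,k,T)\ge N^B\qquad\text{if } B\max(d,M_0)\le n\text{ and }BT_0\le T.\tag{4.1}$$

*Lower bound for $T/n\to0$.* Fix an integer $t\ge2$ and put $s=t^2$. Let $b$ be the largest power of two not exceeding $2^{-s}n/T$. Take the Reed–Solomon code of length $s$ and dimension $s-t+1$ over the field of order $b$. Distinct words differ in at least $t$ positions.

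Use singleton pieces $g_{Q,\{i\}}(x)=e_{i,x_i}$ in $\mathbb R^{sb}$, and centers $u_x=(1+1/t)\sum_je_{j,x_j}$. Every normal has coordinate sum zero and satisfies

$$\|p\|=\sqrt{1+1/|Q|}\le1+1/t=\langle p,u_x\rangle .$$

We may take $T_0=s+t$ and $M_0=s2^sb$. Then (4.1) applies with $B=\lfloor T/(s+t)\rfloor$, and

$$\ln N_1\ge\Big(\frac{t^2-t+1}{t^2+t}-o(1)\Big)\,T\ln(n/T).$$

Let $t\to\infty$.

*Lower bound for $T/n\to\infty$.* Fix $d\ge3$, and identify $H_d$ isometrically with $\mathbb R^{d-2}\times\mathbb R$. Fix an open simplex $\Delta=\{v:\langle\nu_j,v\rangle>\kappa_j,\ j\le d-1\}$ inside $(0,1)^{d-2}$, and a point $v_0\in\Delta$.

For an integer $\Lambda\ge1$ and $c\in\{0,\dots,\Lambda-1\}^{d-2}$, take the cone over $(c+\Delta)\times\{\Lambda\}$. These $\Lambda^{d-2}$ cones are disjoint. Their normals $(\nu_j,-(\kappa_j+\langle\nu_j,c\rangle)/\Lambda)$ have norm $O_d(1)$. Their inner products with $(c+v_0,\Lambda)$ are the positive constants $\langle\nu_j,v_0\rangle-\kappa_j$.

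A constant multiple of $(c+v_0,\Lambda)$ is therefore a center, and we may take $T_0=C_d\Lambda$. Apply (4.1) with $B=\lfloor n/d\rfloor$ and $\Lambda=\lfloor T/(C_dn)\rfloor$. This gives $\ln N_1\ge(1-2/d-o(1))\,n\ln(T/n)$. Let $d\to\infty$. ∎

The $n\log n$ bound of [3] is obtained at $T=\sqrt{n-2}$ from an ensemble of $n$ problems. The largest ensemble at those parameters is far larger.

**Corollary 4.2.** *Let $k=2$ and $\varepsilon=\sqrt{n-2}\,\beta=1/\sqrt{2n(n-1)}$. The largest $\beta$-strictly separable ensemble has $n^{(1/2+o(1))\sqrt n}$ members. For fixed $c<1/2$ and large $n$, any learner that observes $m\le c\,n^{3/2}\ln n$ transitions fails on some member with probability at least $1/2$.*

The ensemble size in this corollary is sharp. We do not claim that the resulting sample bound is the minimax rate.

## 5 Numerical Values

The table evaluates the first four intervals in part 3 of Theorem 4.1. Decimals are rounded.

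| Largest ensemble | Range of $L$ | Range of $r$ |
|---|---|---|
| $\Theta(M)$ | $2$ to $3.414$ | $45^\circ$ to $32.77^\circ$ |
| $\Theta(M^2)$ | $3.5$ to $4.686$ | $32.31^\circ$ to $27.51^\circ$ |
| $\Theta(M^3)$ | $4.833$ to $5.890$ | $27.06^\circ$ to $24.33^\circ$ |
| $\Theta(M^4)$ | $6.083$ to $7.055$ | $23.92^\circ$ to $22.12^\circ$ |

By part 2, no row extends past its upper limit for $L$. The simplex ensemble of [3] has $L=2-2/n$. With two actions, it therefore remains optimal up to a constant factor for every fixed $L<2+\sqrt2$, and it is polynomially too small for every $L>2+\sqrt2$.

Between the rows, on the intervals $L_K\le L\le K+h_K$, we have only placed the exponent between $\psi(L)$ and $K$. Its exact value there remains open, as does the leading constant of $\ln N_1$ when $T$ is proportional to $n$.

## A Omitted Proofs

### A.1 Proof of Lemma 3.3

The identity $f(L_j)=L_{j-1}$ gives

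$$L_j-L_{j-1}=1+\frac1{L_j-1},\qquad j\ge1.\tag{A.1}$$

These gaps exceed $1$ and decrease with $j$. The slopes of $\psi$ therefore increase and lie in $[0,1)$, which proves its first three properties.

On $[L_1,L_2]$ we have $\psi-\psi\circ f\le\psi\le1$. For $j\ge2$, the concave function $f$ maps $[L_j,L_{j+1}]$ onto $[L_{j-1},L_j]$, where $\psi$ is affine and increasing. Hence $\psi-\psi\circ f$ is convex on $[L_j,L_{j+1}]$. It equals $1$ at both endpoints, so it is at most $1$ between them.

Since $L_1=2$, (A.1) gives $L_j\ge j+1$. Substituting this into (A.1) and summing gives $L_j\le j+h_j$. Therefore

$$K+h_K-L_K=\sum_{j=1}^K\frac{L_j-1-j}{j(L_j-1)}\le\sum_{j=1}^\infty\frac{h_j-1}{j^2}=2\zeta(3)-\zeta(2)<\frac45,$$

by Euler's identity $\sum_jh_j/j^2=2\zeta(3)$. ∎

### A.2 Proof of Corollary 4.1

The open cone over a spherical simplex has $d$ normals, so the bound $U(L)$ applies with $M=d$.

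For the lower bounds, take either piece system from the proof of Theorem 4.1, with at most $d$ labels per cone and squared center norm below $L$. Add $\tau e'_{Q,W,x_W}$ to each $g_{Q,W}(x)$, where the $e'$ are new orthonormal vectors, orthogonal to the old space. The result is again a piece system. For a small $\tau>0$ independent of $d$, the centers can be rescaled to remain centers, with squared norm at most a constant $L'<L$.

The normal of $x$ with label $(Q,W,y_W)$ is its only normal involving $e'_{Q,W,y_W}$, because $y_W\ne x_W$. The normals of each cone are thus linearly independent.

The strict angle inequalities in the proof of Lemma 3.5 hold on a nonempty open set of maps $\Phi$. A generic map in that set keeps the normals of every cone linearly independent in $\mathbb R^d$. Complete the normals of each cone to a basis, using vectors close to the direction of its center. This shrinks the cone to a simplicial one and preserves its cap. ∎

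### A.3 Proof of Corollary 4.2

Theorem 4.2 with $T=\sqrt{n-2}$ gives $\ln N_1=(\frac12+o(1))\sqrt n\ln n$. Draw a problem $\mathcal F$ uniformly from a largest ensemble, and let $Y$ record the learner's observations and internal randomness.

The Kullback–Leibler divergence of any transition row from the uniform distribution is at most its $\chi^2$ divergence, which is at most $n\varepsilon^2=1/(2(n-1))$. Compare the law of $Y$ with its law when all rows are uniform. The chain rule gives $I(\mathcal F;Y)\le m/(2(n-1))$, even if the actions are chosen adaptively.

A reward that solves $\mathcal F$ identifies it. By Fano's inequality [16], the average failure probability is therefore at least

$$1-\frac{I(\mathcal F;Y)+\ln2}{\ln N_1}\ge1-c-o(1),$$

which exceeds $1/2$ for large $n$. ∎
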